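\documentclass[12pt,oneside]{article}
\usepackage[inner=30mm,outer=30mm,tmargin=30mm,bmargin=35mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\hs}[1]{\Vert#1\Vert_{\rm HS}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\scalar}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\id}{{\rm id}}
\newcommand{\eall}{e^{\rm all}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

\title{Sharp bounds for Monte Carlo $L^2$-approximation\\ in terms of singular values}
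\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized $L^2$-approximation from $n$ function values in the worst
Hilbert space with prescribed singular values. We determine the minimal error
up to absolute constants, for every sequence of singular values and every $n$.
Under a regularity condition, we determine it up to a factor that tends to one.
For regularly varying singular values of index $-r<0$, it is asymptotically
$\sqrt{2r+1}\,(r/(r+1))^r$ times the $n$-th singular value.
We also show that $n$ function values achieve the order of $n$ linear functionals
in all spaces with given singular values if and only if these satisfy a doubling condition.
The upper bounds are existence results.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ is known to lie in the unit ball $F_\circ$ of a
Hilbert space $F$ which is compactly embedded in $L^2=L^2(D,\mathcal A,\mu)$.
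We may evaluate $f$ at $n$ points, chosen at random and adaptively,
and we wish to recover it in the norm of $L^2$. The best we can achieve is
\[
 e(n)=\inf_{A_n}\,\sup_{f\in F_\circ}\left(\IE\norm{f-A_n(f)}_2^2\right)^{1/2},
\]
where the infimum runs over all such algorithms.
It is natural to compare $e(n)$ with the singular values
$\sigma(1)\ge\sigma(2)\ge\dots$ of the embedding, since $\sigma(n+1)$ is the error
of the best deterministic algorithm with $n$ arbitrary linear functionals.
We write $\eall(n)$ for the minimal error of randomized algorithms with $n$ linear functionals.

Novak \cite{n} showed that $e(n)\ge\eall(n)\ge\sigma(2n)/\sqrt2$.
Improving on Wasilkowski and Wo\'zniakowski \cite{ww}, Krieg \cite{k} proved that
\begin{equation}\label{krieg}
 \sigma(2n)\asymp\sigma(n)\quad\Rightarrow\quad e(n)\asymp\eall(n)\asymp\sigma(n+1),
\end{equation}
and asked whether the assumption can be relaxed.
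Dolbeault and Cohen \cite{dc} obtained $e(Cn)\le C\sigma(n+1)$ for all spaces with an
absolute constant $C$. Chkifa and Dolbeault \cite{cd} reduced the oversampling. Their result gives
\begin{equation}\label{chkifa}
 e(n)^2\le\Big(1+\big(1-\sqrt{(m-1)/n}\big)^{-2}\Big)\,\sigma(m+1)^2
 \quad\text{for } 2\le m\le n.
\end{equation}
See Krieg and Ullrich \cite[Section~7]{ku} for a survey.
These bounds settle the order of convergence for polynomial decay.
They leave two questions open:
\begin{itemize}
 \item What is the best bound on $e(n)$ that can be deduced from the singular values?
 \item For which singular values does the conclusion of \eqref{krieg} hold in every space?
\end{itemize}

Throughout, $\sigma$ is a nonincreasing sequence of positive numbers that tends to zero.
The first question asks for the quantity
\[
 e^*(n)=\sup\left\{e(n)\;\middle|\;F\hookrightarrow L^2(D,\mathcal A,\mu)
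 \text{ has the singular values }\sigma\right\},
\]
where both $F$ and the measure space vary.
We first determine it up to absolute constants.

\begin{thm}\label{thm order}
For every $\sigma$ and every $n\in\IN$,
\[
 \frac{1}{50}\,\Phi(n)\le e^*(n)\le3\,\Phi(n),
 \qquad\text{where}\qquad
 \Phi(n)=\max_{m>n}\frac{\sqrt{m(m-n)}}{\sum_{k=1}^m\sigma(k)^{-1}}.
\]
\end{thm}

For the exact asymptotics, let $s=s(n)>0$ be the unique solution of
\begin{equation}\label{def s}
 \sum_{k=1}^\infty h_k=n,\qquad\text{where}\qquad h_k=\Big(1-\frac{s}{\sigma(k)}\Big)_+,
\end{equation}
and put
\[
 \nu=\nu(n)=\sum_{k=1}^\infty h_k(1-h_k),\qquad \Psi(n)=s\,\sqrt{n/\nu}.
\]
The numbers $h_k$ are Pinsker's weights from nonparametric statistics \cite{p}.
Roughly speaking, $\nu$ counts the singular values that are larger than $s$ but comparable to it.

\begin{thm}\label{thm sharp}
For every $\sigma$ and every $n\in\IN$, we have $e^*(n)\le\Psi(n)$.
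There is an absolute constant $C$ such that, for $0<\varepsilon<1$,
\[
 \nu(n)\ge C\varepsilon^{-9}\ln(n+1)\quad\Rightarrow\quad e^*(n)\ge(1-\varepsilon)\,\Psi(n).
\]
In particular, $e^*(n)/\Psi(n)\to1$ whenever $\nu(n)/\ln n\to\infty$.
\end{thm}

The lower bounds in both theorems apply to adaptive and nonlinear algorithms.
The last condition holds if $\sigma$ is \emph{regularly varying of index $-r<0$},
that is, $\sigma(\lceil tn\rceil)/\sigma(n)\to t^{-r}$ for all $t>0$.
This includes all sequences that are asymptotic to $c\,n^{-r}\ln^qn$.

\begin{cor}\label{cor constant}
Let $r>0$ and
\[
 \kappa_r=\sqrt{2r+1}\,\Big(\frac{r}{r+1}\Big)^r.
\]
\begin{itemize}
 \item[(i)] If $\sigma(n)\le c\,n^{-r}$ for all $n\in\IN$, then $e(n)\le\kappa_r\,c\,n^{-r}$ for all $n\in\IN$.
 \item[(ii)] If $\sigma$ is regularly varying of index $-r$, then $e^*(n)/\sigma(n)\to\kappa_r$.
 Moreover, there is a single space with these singular values and $\limsup e(n)/\sigma(n)=\kappa_r$.
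\end{itemize}
\end{cor}

For $\sigma(n)=1/n$, the constant in \cite{k} is $64$, and \eqref{chkifa} yields about $7.1$
for large $n$. The optimal constant is $\sqrt3/2$.
In fact, $\kappa_r<1$ for all $r\le2$.
For regularly varying singular values in this range, $n$ random function values are
therefore asymptotically better than any $n$ deterministic linear functionals, in every space.
For any $r>0$, it suffices asymptotically to take $e/2\approx1.36$ times as many function values
as randomized linear functionals, and no smaller factor works for all $r$.
This is Corollary~\ref{cor price}.

The second question has the following answer. It shows that the assumption in
\eqref{krieg} cannot be relaxed at all.

\begin{thm}\label{thm decay}
The following statements on $\sigma$ are equivalent.
\begin{itemize}
 \item[(a)] $\sigma(2n)\asymp\sigma(n)$.
 \item[(b)] $e(n)\preccurlyeq\eall(n)$ for every space with the singular values $\sigma$.
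 \item[(c)] $e(n)\preccurlyeq\sigma(n+1)$ for every space with the singular values $\sigma$.
\end{itemize}
\end{thm}

The upper bounds are proved in Section~\ref{sec upper}.
They rest on Theorem~\ref{thm filter}, which says that any linear approximation $H$
can be imitated with $n>\hs H^2$ function values.
We combine a duality argument with volume sampling, as introduced by
Deshpande, Rademacher, Vempala and Wang \cite{drvw} and further studied in \cite{gs,bbc}.
The lower bounds are proved in Section~\ref{sec lower}.
There we use Gaussian measures, as in Pinsker's theorem, and show that for a random singular basis
all sets of $n$ nodes are almost equally good.
Section~\ref{sec examples} contains the corollaries and examples, and
Section~\ref{sec knowledge} treats a larger class of inputs.

We point out two limitations. Unlike the methods in \cite{k,cd}, our algorithms are not explicit.
And sharpness refers to the worst space with the given singular values;
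a particular space may allow a smaller error.

\section{The Setting}

Let $(D,\mathcal A,\mu)$ be any measure space and $\IK\in\{\IR,\IC\}$.
Let $F\subset L^2$ be an infinite dimensional Hilbert space over $\IK$ whose embedding is compact.
Then there is an orthonormal system $b_1,b_2,\dots$ in $L^2$, the singular basis, such that
\begin{equation}\label{space}
 F=\Big\{\sum_kc_kb_k\;\Big|\;\sum_k\frac{\abs{c_k}^2}{\sigma(k)^2}<\infty\Big\},
 \qquad
 \Big\Vert\sum_kc_kb_k\Big\Vert_F^2=\sum_k\frac{\abs{c_k}^2}{\sigma(k)^2}.
\end{equation}
Conversely, \eqref{space} defines a space with the singular values $\sigma$ for every orthonormal system.

Algorithms are measurable and use at most $n$ pieces of information in each realization,
see \cite[Chapter~4]{track1}.
For any set $G\subset L^2$, let $e(n,G)$ be defined like $e(n)$, with $G$ in place of $F_\circ$.
The nodes of our algorithms have densities with respect to $\mu$,
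so the upper bounds do not depend on the choice of representatives.
The lower bounds only involve step functions, which we evaluate in the obvious way.

We write $x_n\preccurlyeq y_n$ if $x_n/y_n$ is bounded,
$x_n\asymp y_n$ if also $y_n\preccurlyeq x_n$, and $x_n\sim y_n$ if $x_n/y_n\to1$.
The Hilbert--Schmidt norm is denoted by $\hs{\cdot}$, and we abbreviate
\[
 a(m)=\sum_{k=1}^m\sigma(k)^{-1}.
\]
Since $a(m)/m\to\infty$, the maximum in Theorem~\ref{thm order} exists.

We collect some properties of the weights in \eqref{def s}.
They are nonincreasing and smaller than one. Hence the number $M$ of positive weights is larger than $n$, and
\begin{equation}\label{nu facts}
 0<\nu=n-\sum_kh_k^2<n,\qquad \nu\le\sum_{k\le M}(1-h_k)=M-n.
\end{equation}

\section{A Method for Arbitrary Singular Values}\label{sec upper}

The basic step of the multilevel method in \cite[Lemma~1]{k} estimates $m$ coefficients
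from $n$ new function values. It turns a mean square error $x$ into at most
$(m/n)\,x+\sigma(m+1)^2$. The fixed point of this map is $\sigma(m+1)^2/(1-m/n)$,
but each iteration costs another $n$ function values.
We show that the fixed point can be reached with $n$ function values in total.
Moreover, the projection onto $m$ basis functions may be replaced by an arbitrary operator $H$,
with $\hs H^2$ in the role of $m$. This freedom is needed for the optimal constant.

\begin{thm}\label{thm filter}
Let $G\subset L^2$ be relatively compact, let $H$ be a bounded linear operator on $L^2$ and $n\in\IN$. Then
\[
 e(n,G)^2\le\gamma\,\sup_{f\in G}\norm{f-Hf}_2^2
\]
holds in each of the following cases:
\begin{equation}\label{gamma}
 \hs H^2<n\ \text{ and }\ \gamma=\frac{n}{n-\hs H^2},
 \qquad\text{or}\qquad
 \operatorname{rank}H\le n\ \text{ and }\ \gamma=n+1.
\end{equation}
\end{thm}

The factor $n+1$ in the second case is well known, see \cite{ez,dw}.
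We include this case because it needs no extra work.

We start with an average case problem on $N$ points.
For a positive definite matrix $C\in\IK^{N\times N}$ and $I\subset\{1,\dots,N\}$, let
\[
 R_I(C)=\tr\left(C-C_{*I}\,C_{II}^{-1}\,C_{I*}\right).
\]
Here the indices select rows and columns, and $*$ selects all of them.
If $g$ is a centered Gaussian vector with covariance $C$, then $R_I(C)$ is the mean square error of the
conditional mean $B_Ig=C_{*I}C_{II}^{-1}g_I$.
If $\lambda_1\ge\dots\ge\lambda_N>0$ are the eigenvalues of $C$ and $1\le j\le N$,
we define $\tau_j\ge0$ by
\[
 \sum_{k=1}^N\frac{\lambda_k}{\lambda_k+\tau_j}=j.
\]

\begin{lemma}\label{lem volume}
Let $1\le n<N$ and let $\bar R$ be the average of $R_I(C)$ over all sets $I$ of size $n$,
with weights proportional to $\det C_{II}$. Then
\[
 (n+1)\,\tau_{n+1}\ \le\ \bar R\ \le\ \min\Big\{n\,\tau_n,\ (n+1)\sum_{k>n}\lambda_k\Big\}.
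\]
\end{lemma}

The identity \eqref{volume identity} below and the last bound are due to \cite{drvw}, see also \cite{gs}.
The quantity $n\tau_n$ is known as an approximation to the error of random projections \cite{dllm}.
Comparisons of inclusion probabilities like the one in our proof occur in survey sampling \cite{yu}.

\begin{proof}
Let $S_j$ be the elementary symmetric polynomial of degree $j$.
The $j\times j$ principal minors of $C$ sum to $S_j(\lambda)$.
By the Schur complement formula, $R_I(C)\det C_{II}$ is the sum of the principal minors
with index sets $I\cup\{i\}$, $i\notin I$. Hence
\begin{equation}\label{volume identity}
 \bar R=(n+1)\,q_{n+1}(\lambda),\qquad\text{where}\qquad q_j=S_j/S_{j-1}.
\end{equation}
Every set of $n+1$ indices contains one that is larger than $n$.
This gives $S_{n+1}(\lambda)\le S_n(\lambda)\sum_{k>n}\lambda_k$ and thus the last bound.

If $\lambda'$ has at least $j-1$ entries, all positive, then
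\[
 y\mapsto q_j(\lambda',y)=\frac{S_j(\lambda')+yS_{j-1}(\lambda')}{S_{j-1}(\lambda')+yS_{j-2}(\lambda')}
\]
is nondecreasing on $[0,\infty)$, by Newton's inequality $S_{j-1}^2\ge S_jS_{j-2}$.
Let $\lambda^{(k)}$ denote $\lambda$ without its $k$-th entry. For $1\le j\le N$, the numbers
\[
 \pi_k^{(j)}=\frac{\lambda_kS_{j-1}(\lambda^{(k)})}{S_j(\lambda)}=\frac{\lambda_k}{\lambda_k+q_j(\lambda^{(k)})}
\]
sum to $j$. For $j=n+1$, monotonicity gives $q_{n+1}(\lambda^{(k)})\le q_{n+1}(\lambda)$ and hence
\[
 \sum_k\frac{\lambda_k}{\lambda_k+q_{n+1}(\lambda)}\le n+1.
\]
So $q_{n+1}(\lambda)\ge\tau_{n+1}$, which is the lower bound.

Now let $\pi_k=\pi_k^{(n)}$ and $p_k=\lambda_k/(\lambda_k+\tau_n)$. Both sequences sum to $n$.
The difference $\pi_k-p_k$ has the sign of $\tau_n-q_n(\lambda^{(k)})$,
and $q_n(\lambda^{(k)})$ is nondecreasing in $k$ by monotonicity.
Thus there is a number $\lambda_*$ with $(\lambda_k-\lambda_*)(\pi_k-p_k)\ge0$ for all $k$.
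Summation yields $\sum\lambda_k\pi_k\ge\sum\lambda_kp_k$.
Since $1-\pi_k=S_n(\lambda^{(k)})/S_n(\lambda)$, we conclude that
\[
 \bar R=\sum_k\lambda_k(1-\pi_k)\le\sum_k\lambda_k(1-p_k)=\tau_n\sum_kp_k=n\tau_n.\qedhere
\]
\end{proof}

By duality, this gives a randomized method for all inputs.

\begin{lemma}\label{lem finite}
Let $H\in\IK^{N\times N}$ and $\gamma$ be as in \eqref{gamma} and let $\varepsilon>0$.
There is a random matrix $B$ with finitely many values, each with at most $n$ nonzero columns, such that
\[
 \IE\norm{g-Bg}_2^2\le\gamma\norm{g-Hg}_2^2+\varepsilon\norm g_2^2
 \quad\text{for all }g\in\IK^N.
\]
\end{lemma}

\begin{proof}
For $N\le n$ we take $B=\id$, so let $N>n$.
We write $X_B=(\id-B)^*(\id-B)$. We claim that for every positive definite $C$ there is a set $I$ of size $n$ with
\begin{equation}\label{average}
 \tr(CX_{B_I})=R_I(C)\le\gamma\,\tr(CX_H).
\end{equation}
In the first case of \eqref{gamma}, we put $\tau=\tau_n$ and complete the square to get
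\begin{align*}
 \tr(CX_H)+\tau\hs H^2
 &=\tr C-2\operatorname{Re}\tr(HC)+\tr\big(H(C+\tau\,\id)H^*\big)\\
 &\ge\tr C-\tr\big(C^2(C+\tau\,\id)^{-1}\big)
 =\sum_k\frac{\lambda_k\tau}{\lambda_k+\tau}=n\tau.
\end{align*}
This means $n\tau\le\gamma\tr(CX_H)$.
In the second case, the Eckart--Young theorem gives
$\tr(CX_H)=\hs{C^{1/2}-HC^{1/2}}^2\ge\sum_{k>n}\lambda_k$.
In both cases, \eqref{average} follows from Lemma~\ref{lem volume}.

Let $\mathcal K$ be the set of all matrices $X+Y$, where $Y$ is positive semi-definite and $X$ is a
convex combination of matrices $X_B$ such that $B$ has at most $n$ nonzero columns.
We have to show that $\gamma X_H+\varepsilon\,\id\in\mathcal K$.
Otherwise, since $\mathcal K$ is convex, there is a Hermitian matrix $C\ne0$ with
\[
 \tr(CX)\ge\gamma\tr(CX_H)+\varepsilon\tr C\quad\text{for all }X\in\mathcal K.
\]
As $Y$ is arbitrary, $C$ is positive semi-definite, and so $\tr C>0$.
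But \eqref{average}, applied to $C+\delta\,\id$ with $\delta>0$, provides a set $I$ with
$\tr(CX_{B_I})\le\gamma\tr(CX_H)+\delta\gamma\tr X_H$.
For small $\delta$, this is a contradiction.
\end{proof}

We now pass to general measure spaces.

\begin{alg}
Let $G$, $H$ and $\gamma$ be as in Theorem~\ref{thm filter} and let $0<\varepsilon\le1$.
\begin{itemize}
 \item Choose disjoint sets $E_1,\dots,E_N$ of finite positive measure such that the orthogonal projection $Q$
 onto the span $W$ of the functions $u_i=\mu(E_i)^{-1/2}\mathbf 1_{E_i}$ satisfies
 $\norm{f-Qf}_2\le\varepsilon$ for all $f\in G$.
 \item Identify $W$ with $\IK^N$ via this basis and draw $B$ as in Lemma~\ref{lem finite}
 for the operator $QHQ$ on $W$.
 \item Independently, draw $X_i$ from the normalized restriction of $\mu$ to $E_i$ for each $i$, and return
 \[
  A(f)=\sum_{i=1}^N\mu(E_i)^{1/2}f(X_i)\,Bu_i.
 \]
\end{itemize}
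\end{alg}

The first step is possible since $G$ is totally bounded and simple functions are dense in $L^2$.
At most $n$ of the functions $Bu_i$ are nonzero, so $A$ needs at most $n$ function values.
It is linear and nonadaptive.

\begin{proof}[Proof of Theorem~\ref{thm filter}]
Neither the Hilbert--Schmidt norm nor the rank of $QHQ$ exceeds that of $H$.
So the estimate of Lemma~\ref{lem finite} holds with the given $\gamma$.
The variables $\mu(E_i)^{1/2}f(X_i)$ are independent with mean $\scalar f{u_i}_2$ and variance
$v_i=\int_{E_i}\abs{f-Qf}^2{\rm d}\mu$. Therefore,
\[
 \IE\norm{f-A(f)}_2^2=\norm{f-Qf}_2^2+\IE\norm{Qf-BQf}_2^2+\sum_{i=1}^Nv_i\,\IE\norm{Bu_i}_2^2.
\]
Let $f\in G$ and $K=1+\norm H$. We have $\sum v_i\le\varepsilon^2$ and, by Lemma~\ref{lem finite},
$\IE\norm{Bu_i}_2^2\le2+2(\gamma K^2+1)$. Moreover,
\[
 \norm{Qf-QHQf}_2\le\norm{Qf-HQf}_2\le\norm{f-Hf}_2+K\varepsilon.
\]
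Using Lemma~\ref{lem finite} once more, we arrive at
\[
 \IE\norm{f-A(f)}_2^2\le\gamma\big(\norm{f-Hf}_2+K\varepsilon\big)^2+\varepsilon\norm f_2^2+(5+2\gamma K^2)\,\varepsilon^2.
\]
Since $G$ is bounded, the statement follows as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm order} and~\ref{thm sharp}]
Let $Hf=\sum h_k\scalar f{b_k}_2b_k$. Since $(1-h_k)\,\sigma(k)\le s$ for all $k$,
we have $\norm{f-Hf}_2\le s$ on $F_\circ$.
By \eqref{nu facts}, $\hs H^2=n-\nu$. Theorem~\ref{thm filter} yields $e(n)\le\Psi(n)$.

To compare with $\Phi(n)$, consider
\[
 x=s\,a(n)=\sum_{k\le n}(1-h_k)=\sum_{k>n}h_k.
\]
The monotonicity of the weights gives $\nu\ge h_nx+(1-h_n)x=x$.

If $\nu\ge1/2$, we put $j=\lceil\nu\rceil\le2\nu$ and $m=n+j$.
Then $m\le M$ by \eqref{nu facts}, and hence $s\,a(m)\le x+j\le2j$. This shows
\[
 \Phi(n)^2\ge\frac{nj\,s^2}{4j^2}\ge\frac{\Psi(n)^2}{8}\ge\frac{e(n)^2}{8}.
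\]
If $\nu<1/2$, then $s/\sigma(n+1)=1-h_{n+1}\ge1-x\ge x$.
Thus $a(n+1)\le2/\sigma(n+1)$ and $\Phi(n)^2\ge(n+1)\,\sigma(n+1)^2/4$.
The second case of Theorem~\ref{thm filter}, with the projection onto the span of $b_1,\dots,b_n$,
gives $e(n)\le2\,\Phi(n)$.
\end{proof}

\begin{rem}[Implementation]
The distribution of $B$ comes from a separation argument.
It is a mixture of kernel interpolation methods, but the proof does not tell us the mixture.
We make no claim about the cost of finding it.
\end{rem}

\section{Lower Bounds}\label{sec lower}

We use Bakhvalov's reduction to the average case.
Below, $\xi_1,\xi_2,\dots$ are independent standard Gaussian variables in $\IK$ with $\IE\abs{\xi_k}^2=1$.

\begin{lemma}\label{lem gauss}
Let $f=\sum_{k\le m}\sqrt{\lambda_k}\,\xi_kb_k$ and $\alpha=\IP(\norm f_F>1)$. Assume that
\[
 \IE\norm{f-\IE(f\mid L_1f,\dots,L_nf)}_2^2\ge R
\]
for every fixed choice of $n$ point evaluations $L_1,\dots,L_n$. Then
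\[
 e(n)^2\ge\big(1-\sqrt{3\alpha}\big)\,R.
\]
The same holds for $\eall(n)$ if the assumption is satisfied for all linear functionals.
\end{lemma}

\begin{proof}
Fix a realization $A$ of a randomized algorithm and condition on the information $y$ that it collects.
Then $f$ is Gaussian, and its covariance is the same as if the selected functionals had been fixed
in advance, see \cite[Chapter~6]{tww}.
Since $A(f)$ is determined by $y$, the variable $Y=\norm{f-A(f)}_2^2$ satisfies $\IE_yY\ge R$.
Up to a nonnegative constant, it is a sum of squares of real Gaussian variables, not necessarily centered.
Hence $\IE_yY^2\le3(\IE_yY)^2$.
With $\alpha_y=\IP_y(\norm f_F>1)$, the Cauchy--Schwarz inequality gives
\[
 \IE_y\big(Y\,\mathbf 1_{F_\circ}(f)\big)\ge\big(1-\sqrt{3\alpha_y}\big)_+\,\IE_yY\ge\big(1-\sqrt{3\alpha_y}\big)R.
\]
We integrate over $y$ and use Jensen's inequality. Then we integrate over the realizations of the algorithm.
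By Fubini's theorem, the result is a lower bound for its squared worst case error on $F_\circ$.
\end{proof}

\subsection{A bounded basis of step functions}

The next construction mixes blocks of Haar functions, a device familiar from the work of Olevskii \cite{o}.

\begin{lemma}\label{lem flat}
Let $m_1,m_2,\dots\in\IN$ satisfy $m_{j+1}\ge2m_j$.
There is a space $F\subset L^2([0,1))$ with the singular values $\sigma$ such that
\[
 e(n)\ge\frac1{50}\,\frac{\sqrt{m_j(m_j-n)}}{a(m_j)}\quad\text{for all }j\in\IN\text{ and }n<m_j.
\]
\end{lemma}

\begin{proof}
Let $\chi_1,\chi_2,\dots$ be the $L^2$-normalized Haar system in its usual order.
Its first $m$ elements span the step functions on a partition into $m$ intervals of length at most $2/m$.
At each point, at most one Haar function per level is nonzero. Summing a geometric series gives
$\sum_{l\le m}\abs{\chi_l}\le(2+\sqrt2)\sqrt m$.

Let $m_0=0$ and $L=m_j-m_{j-1}\ge m_j/2$. The Hartley matrix with the entries
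$L^{-1/2}(\cos(2\pi kl/L)+\sin(2\pi kl/L))$, $1\le k,l\le L$, is orthogonal, and its entries are bounded by $2/\sqrt{m_j}$.
We apply it to the functions $\chi_l$ with $m_{j-1}<l\le m_j$ and call the results $b_k$, $m_{j-1}<k\le m_j$.
This yields an orthonormal system with $\abs{b_k}\le7$. We define $F$ by \eqref{space}.

Let $m=m_j$. Then $b_1,\dots,b_m$ have the same span as $\chi_1,\dots,\chi_m$.
We use Lemma~\ref{lem gauss} with $\lambda_k=\sigma(k)/(12\,a(m))$.
Since $\IE\norm f_F^2=1/12$, we have $\alpha\le1/12$.
Let $E$ be an interval of the partition and $u=\mu(E)^{-1/2}\mathbf 1_E$.
Then $\abs{\scalar u{b_k}_2}^2\le49\,\mu(E)\le98/m$.
Even if $f$ is known on all other intervals, the conditional variance of $\scalar fu_2$ is still
\[
 \Big(\sum_{k\le m}\frac{\abs{\scalar u{b_k}_2}^2}{\lambda_k}\Big)^{-1}\ge\frac{m}{98\cdot12\,a(m)^2}.
\]
Any $n$ points miss at least $m-n$ intervals. So Lemma~\ref{lem gauss} yields
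\[
 e(n)^2\ge\frac{m(m-n)}{2352\,a(m)^2}.\qedhere
\]
\end{proof}

If we choose $m_1$ as the maximizer in $\Phi(n)$, we obtain the lower bound of Theorem~\ref{thm order}.
The full strength of the lemma is needed for the next proof.

\begin{proof}[Proof of Theorem~\ref{thm decay}]
By \eqref{krieg}, (a) implies (b). Since $\eall(n)\le\sigma(n+1)$, (b) implies (c).
Assume (c). We claim that there is some $K\ge1$ such that
\begin{equation}\label{claim}
 \frac{\sqrt{m(m-n)}}{a(m)}\le K\sigma(n+1)\quad\text{for all large $m$ and all }m/2\le n<m.
\end{equation}
Otherwise, we find pairs $(n_j,m_j)$ with $m_j/2\le n_j<m_j$ and $m_{j+1}\ge2m_j$
that violate this inequality for $K=j$.
The space from Lemma~\ref{lem flat} then satisfies $e(n_j)\ge j\,\sigma(n_j+1)/50$, contrary to (c).

For $n=m-i$, relation \eqref{claim} reads $\sigma(m-i+1)^{-1}\le K\,a(m)/\sqrt{mi}$.
We sum over $1\le i\le J=\lfloor m/(16K^2)\rfloor$ and get
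\[
 a(m)-a(m-J)\le2K\sqrt{J/m}\;a(m)\le a(m)/2.
\]
Hence $a(m)\le2\,a(m-J)$, where $J\ge m/(32K^2)$ for large $m$.
A bounded number of iterations gives a constant $K'$ with $a(4n)\le K'a(n)$ for large $n$. Thus
\[
 \frac{2n}{\sigma(2n)}\le a(4n)\le K'a(n)\le\frac{K'n}{\sigma(n)},
\]
and (a) follows.
\end{proof}

\subsection{A random basis}

We need the concentration inequality of Gromov and Milman \cite{gm}, see also \cite[Section~4.4]{agz}.
There is an absolute constant $c_0>0$ with the following property.
Let $U$ be uniformly distributed on the group $SO(m)$, $m\ge3$, and let $\varphi$ be a smooth function
whose gradient has Hilbert--Schmidt norm at most $L$ on $SO(m)$. Then
\begin{equation}\label{concentration}
 \IP\big(\abs{\varphi(U)-\IE\varphi(U)}\ge t\big)\le2\exp\big(-c_0\,m\,t^2/L^2\big)\quad\text{for all }t>0.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm sharp}]
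Let $\delta=\varepsilon/10$. If the constant $C$ is large enough, the assumption implies
\begin{equation}\label{large nu}
 \nu\ge2\delta^{-4}\qquad\text{and}\qquad
 \frac{c_0\,\delta^7\nu^2}{4}>\ln2+\frac\nu\delta\,\ln\frac{2n}\delta.
\end{equation}

\emph{Step 1: The Gaussian measure.}
Pinsker's least favorable variances are proportional to $h_k/(1-h_k)$.
We modify the weights to keep them away from $0$ and $1$.
Put $\eta=\delta\nu/n\le\delta$. Let $m'$ be the number of weights with $h_k\ge\delta$ and let
\[
 T=\sum_{k>m'}h_k,\qquad m=m'+\lfloor T/\delta\rfloor,\qquad
 g_k=\begin{cases}\min\{h_k,1-\eta\}&\text{for }k\le m',\\ \delta&\text{for }m'<k\le m.\end{cases}
\]
Then $\delta\le g_k\le1-\eta$. We also have $m\le M$, since the weights in $T$ are smaller than $\delta$.
Split $\nu=\nu'+\nu''$ into the sums over $k\le m'$ and $k>m'$. Then $(1-\delta)T\le\nu''\le T$.
Using $m'=n-T+\sum_{k\le m'}(1-h_k)$, we get
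\begin{equation}\label{size}
 m-n\le\frac{\nu'}\delta+\frac{(1-\delta)T}\delta\le\frac\nu\delta,
 \qquad\text{and so}\qquad m\le\frac{2n}\delta.
\end{equation}
At most $2n$ weights exceed $1-\eta$. Cutting them off lowers each by at most $\eta$ and increases $h_k(1-h_k)$. Hence
\begin{equation}\label{g sums}
 \sum_{k\le m}g_k\ge n-2\delta\nu-\delta,\qquad
 \sum_{k\le m}g_k(1-g_k)\ge\nu'+(1-\delta)(T-\delta)\ge\frac{3\nu}4.
\end{equation}
We now define
\[
 \tau=(1-\delta)^3\,\frac{s^2}\nu,\qquad\lambda_k=\frac{\tau g_k}{1-g_k}\quad\text{for }k\le m.
\]
By \eqref{g sums} and the inequality $1/(1-y)\ge1+y$,
\[
 \sum_{k\le m}\frac{\lambda_k}{\lambda_k+(1-4\delta)\tau}
 =\sum_{k\le m}\frac{g_k}{1-4\delta(1-g_k)}\ge n+\delta\nu-\delta\ge n+1.
\]
It follows that $m\ge n+2$ and, in the notation of Lemma~\ref{lem volume},
\begin{equation}\label{tau}
 \tau_{n+1}\ge(1-4\delta)\,\tau.
\end{equation}

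Next, consider
\[
 w_k=\frac{\lambda_k}{\sigma(k)^2}=\frac{(1-\delta)^3}\nu\cdot\frac{g_k(1-h_k)^2}{1-g_k}.
\]
The last fraction is at most $h_k(1-h_k)$ for $k\le m'$ and at most $\delta/(1-\delta)$ otherwise.
So it is at most $1/4$, and its sum over $k\le m$ is at most $\nu'+T/(1-\delta)\le\nu/(1-\delta)^2$.
This gives $w_k\le1/(4\nu)$ and $\sum w_k\le1-\delta$.
For any singular basis, the function $f$ from Lemma~\ref{lem gauss} satisfies $\norm f_F^2=\sum w_k\abs{\xi_k}^2$.
Chebyshev's inequality and \eqref{large nu} yield
\begin{equation}\label{alpha}
 \alpha\le\frac{2\sum w_k^2}{\delta^2}\le\frac1{2\nu\delta^2}\le\frac{\delta^2}3.
\end{equation}

\emph{Step 2: The basis.}
Let $D=\IN$ with the counting measure and let $U\in SO(m)$.
We take the columns of $U$, extended by zero, as $b_1,\dots,b_m$, and the $k$-th unit vector as $b_k$ for $k>m$.
The values $f(1),\dots,f(m)$ have the covariance
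\[
 C_U=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)\,U^\top,
\]
and all other values vanish.
Let $I\subset\{1,\dots,m\}$ have $n$ elements. Let $Z$ be the $m\times(m-n)$ matrix whose columns
are the rows of $U$ with index outside $I$.
A Schur complement is the inverse of the corresponding block of the inverse matrix. Therefore,
\[
 \varphi_I(U):=\frac{R_I(C_U)}\tau=\tr\big(V^{-1}\big),\qquad
 V=Z^\top\Delta Z,\qquad\Delta=\operatorname{diag}\Big(\frac{1-g_k}{g_k}\Big).
\]
The diagonal entries of $\Delta$ lie in $[\eta,1/\delta]$, and so do the eigenvalues of $V$.
The gradient of $\varphi_I$ with respect to $Z$ is $-2\Delta ZV^{-2}$. By \eqref{size}, its squared norm is
\[
 4\tr\big(V^{-2}Z^\top\Delta^2ZV^{-2}\big)\le\frac4\delta\tr\big(V^{-3}\big)\le\frac{4\nu}{\delta^2\eta^3}.
\]

Now let $U$ be uniformly distributed.
Its distribution is invariant under permutations of the rows, combined with a sign change of one row if necessary.
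Such sign changes do not affect $\varphi_I$.
Hence $\bar\varphi=\IE\varphi_I(U)$ does not depend on $I$.
From \eqref{concentration}, $m\ge n$ and $\eta n=\delta\nu$, we obtain
\[
 \IP\big(\abs{\varphi_I(U)-\bar\varphi}\ge\delta n\big)\le2\exp\big(-c_0\,\delta^7\nu^2/4\big).
\]
There are at most $m^{m-n}\le(2n/\delta)^{\nu/\delta}$ sets $I$.
By \eqref{large nu}, we can fix a matrix $U$ with $\abs{\varphi_I(U)-\bar\varphi}<\delta n$ for all $I$.

\emph{Step 3: Conclusion.}
We do not need to compute $\bar\varphi$.
Any two of the numbers $R_I(C_U)$ differ by less than $2\delta n\tau$.
By Lemma~\ref{lem volume} and \eqref{tau}, a weighted average of them is at least $(1-4\delta)\,n\tau$.
So all of them are at least $(1-6\delta)\,n\tau$.
Repeated points and points larger than $m$ give no further information.
Lemma~\ref{lem gauss} and \eqref{alpha} now show that
\[
 e(n)^2\ge(1-\delta)(1-6\delta)(1-\delta)^3\,\frac{n\,s^2}\nu\ge(1-\varepsilon)\,\Psi(n)^2.\qedhere
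\]
\end{proof}

\begin{rem}
Steps 2 and 3 show that, for the spectra considered here, there is an eigenbasis for which
the best subset of columns is hardly better than volume sampling.
The question of how tight volume sampling is for a general spectrum is posed in \cite[Problem~4.7]{am}.
\end{rem}

\section{Optimal Constants}\label{sec examples}

\begin{proof}[Proof of Corollary~\ref{cor constant}]
Let $t=(r+1)/r$. For (i), let $H$ be diagonal in the singular basis with the entries $(1-(k/(tn))^r)_+$.
Then $\norm{f-Hf}_2\le c\,(tn)^{-r}$ on $F_\circ$ and
\[
 \hs H^2\le tn\int_0^1(1-u^r)^2\,{\rm d}u=\frac{2r}{2r+1}\,n.
\]
So Theorem~\ref{thm filter} applies with $\gamma\le2r+1$.

For (ii), let $\psi$ be a continuous function on $[0,\infty)$ that vanishes on $[1,\infty)$.
If $y_n\sim v^{-r}\sigma(n)$ for some $v>0$, dominated convergence gives
\begin{equation}\label{riemann}
 \frac1n\sum_k\psi\Big(\frac{y_n}{\sigma(k)}\Big)
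 =\int_0^\infty\psi\Big(\frac{y_n}{\sigma(\lceil un\rceil)}\Big)\,{\rm d}u
 \ \longrightarrow\ v\int_0^1\psi(u^r)\,{\rm d}u.
\end{equation}
For $\psi(x)=(1-x)_+$, the limit is $v/t$. By monotonicity, \eqref{def s} forces $s(n)\sim t^{-r}\sigma(n)$.
For $\psi(x)=x(1-x)_+$, we then obtain $\nu(n)\sim n/(2r+1)$.
Thus $\Psi(n)\sim\kappa_r\sigma(n)$, and Theorem~\ref{thm sharp} yields $e^*(n)\sim\kappa_r\sigma(n)$.

We build the single space in $\ell_2(\IN)$ block by block.
Suppose that $b_1,\dots,b_l$ have been chosen and span the sequences supported in $\{1,\dots,l\}$.
The shifted sequence $\sigma(\cdot+l)$ is asymptotic to $\sigma$.
We apply the construction from the proof of Theorem~\ref{thm sharp} to this sequence and some large $n_j\ge j$,
and place the resulting $m$ basis functions on the next $m$ points.
The Gaussian measure of that proof is supported on this block.
For $n_j$ large enough, we thus have $e(n_j)\ge(1-1/j)\,\kappa_r\,\sigma(n_j)$, however the basis is continued.
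\end{proof}

Elementary calculus shows that $\kappa_r$ starts at $1$ for $r\to0$, first decreases and then increases.
Since $\kappa_2^2=80/81$, we have $\kappa_r<1$ for $0<r\le2$.
We also note that $\kappa_r^{2/(2r+1)}$ is Pinsker's constant for the ellipsoid $\sum k^{2r}c_k^2\le1$.

We can now say how many function values are needed to replace one randomized linear functional.

\begin{cor}\label{cor price}
Let $\sigma$ be regularly varying of index $-r<0$ and let
\[
 \theta_r=\frac{(2r+1)^{1+1/(2r)}}{2r+2}.
\]
If $\theta>\theta_r$, then $e(\lceil\theta n\rceil)\le\eall(n)$ for all large $n$,
in every space with these singular values.
If $0<\theta<\theta_r$, there is such a space for which this fails infinitely often.
As $r$ runs through $(0,\infty)$, the number $\theta_r$ decreases from $e/2$ to $1$.
\end{cor}

\begin{proof}
Let $t=(2r+1)/(2r)$. We first show that, in every space,
\begin{equation}\label{all}
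 \eall(n)\sim t^{-r}\sigma(n).
\end{equation}
The upper bound is achieved by the optimal linear method of Novak \cite{n}.
Define $\rho>0$ by $\sum(1-\rho^2/\sigma(k)^2)_+=n$. Choose a random set of $n$ indices whose
inclusion probabilities are the terms of this sum, and project onto the corresponding basis functions.
The error is at most $\rho$, and \eqref{riemann} gives $\rho\sim t^{-r}\sigma(n)$.

For the lower bound, we use Lemma~\ref{lem gauss} with $m=\lceil tn\rceil$ and equal variances
$\lambda=(1-\delta)/\sum_{k\le m}\sigma(k)^{-2}$, where $0<\delta<1$.
Any $n$ functionals leave a conditional variance of at least $(m-n)\lambda$.
We have $\sum_{k\le m}\sigma(k)^{-2}\sim m\,\sigma(m)^{-2}/(2r+1)$ and hence
$(m-n)\lambda\sim(1-\delta)\,t^{-2r}\sigma(n)^2$.
The numbers $\lambda/\sigma(k)^2$ are uniformly of order at most $1/n$, so $\alpha\to0$ by Chebyshev's inequality.
Letting $\delta\to0$ proves \eqref{all}.

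Since $\kappa_r\theta_r^{-r}=t^{-r}$, the first two statements follow from Corollary~\ref{cor constant}(ii)
and the monotonicity of $e(n)$.
Finally, the derivative of $\ln\theta_r$ with respect to $y=2r$ is
$y^{-2}\big(2y/(2+y)-\ln(1+y)\big)<0$, and the two limits are immediate.
\end{proof}

\begin{ex}[Mixed order Sobolev functions on the torus]
Let $F$ be the space of dominating mixed smoothness $r\in\IN$ on the $d$-torus, as in \cite[Example~1]{k}.
Here $\sigma(n)\sim c_{r,d}\,n^{-r}\ln^{r(d-1)}n$ with some $c_{r,d}>0$, see \cite{ksu,k2}.
Corollary~\ref{cor constant} and \eqref{all} give
\[
 \Big(\frac{2r}{2r+1}\Big)^r\le\liminf_{n\to\infty}\frac{e(n)}{\sigma(n)}
 \le\limsup_{n\to\infty}\frac{e(n)}{\sigma(n)}\le\kappa_r
\]
in every dimension. For $r=1$, the two bounds are $2/3$ and $\sqrt3/2$.
For moderate $n$, one can use the estimate $\sigma(n)\le(2/n)^p$ with $p=r/(2+\ln d)$ from \cite{k2}. It yields
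\[
 e(n)\le\kappa_p\,(2/n)^p\quad\text{for all }n\in\IN.
\]
If $d$ is so large that $p\le2$, this is smaller than the estimate for the singular values themselves.
The corresponding bound in \cite{k} is $2\,(2^{\lceil2p+4\rceil}/n)^p$.
\end{ex}

\begin{ex}[Fast decay]
Let $\sigma(k)=\exp(-k^\beta)$ with $0<\beta<1$, and put $l=n^{1-\beta}/\beta$.
For $k=n+ul$, the ratio $\sigma(n)/\sigma(k)$ tends to $e^u$, and it is at most $e^u$ by concavity of $k^\beta$.
For $v>0$, dominated convergence shows that
\[
 \frac1l\Big(\sum_k\Big(1-\frac{e^{-v}\sigma(n)}{\sigma(k)}\Big)_+-n\Big)\ \longrightarrow\ v-1.
\]
Hence $s(n)\sim\sigma(n)/e$. In the same way, $\nu(n)\sim l/2$. Theorem~\ref{thm sharp} gives
\[
 e^*(n)\sim\frac{\sqrt{2\beta}}e\;n^{\beta/2}\,\sigma(n).
\]
If instead $\sigma(k+1)\le q\,\sigma(k)$ for some $q<1$ and all $k$, then $e^*(n)\asymp\sqrt n\,\sigma(n+1)$.
This follows from Theorem~\ref{thm order} with $m=n+1$ and the second case of Theorem~\ref{thm filter}.
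\end{ex}

\section{Other kinds of a priori knowledge}\label{sec knowledge}

Theorem~\ref{thm filter} does not require the inputs to form an ellipsoid.
As an illustration, we take the classes from \cite[Section~5]{k}.
Let $b_1,b_2,\dots$ be orthonormal in $L^2$, let $P_m$ be the orthogonal projection onto the span of
the first $m$ of them, and let
\[
 G=\left\{f\in L^2\;\middle|\;\norm{f-P_mf}_2^2\le\varepsilon(m)\text{ for all }m\in\IN_0\right\}.
\]

\begin{cor}
Let $\varepsilon:\IN_0\to(0,\infty)$ be convex and tend to zero, and put $\lambda_k=\varepsilon(k-1)-\varepsilon(k)$.
Then, for every $n\in\IN$,
\[
 e(n,G)^2\le n\tau,\qquad\text{where $\tau>0$ solves}\qquad\sum_{k=1}^\infty\frac{\lambda_k}{\lambda_k+\tau}=n.
\]
\end{cor}

\begin{proof}
The set $G$ is relatively compact. The sequence $\lambda_k$ is positive, nonincreasing and summable.
Let $H$ be diagonal with the entries $g_k=\lambda_k/(\lambda_k+\tau)$.
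Since $(1-g_k)^2$ is nondecreasing, summation by parts gives, for $f\in G$,
\[
 \norm{f-Hf}_2^2\le\sum_k(1-g_k)^2\lambda_k=\tau\sum_kg_k(1-g_k)=\tau\big(n-\hs H^2\big).
\]
Now apply Theorem~\ref{thm filter}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{am} N.~Amsel et al.:
Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{agz} G.\,W.~Anderson, A.~Guionnet, O.~Zeitouni:
\emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{bbc} A.~Belhadji, R.~Bardenet, P.~Chainais:
Kernel interpolation with continuous volume sampling. \emph{Proc.\ ICML}, 2020.

\bibitem{cd} A.~Chkifa, M.~Dolbeault:
Randomized least-squares with minimal oversampling and interpolation in general spaces.
\emph{SIAM J.\ Numer.\ Anal.} 62, 2024.

\bibitem{dllm} M.~Derezi\'nski, F.~Liang, Z.~Liao, M.\,W.~Mahoney:
Precise expressions for random projections: low-rank approximation and randomized Newton.
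\emph{Proc.\ NeurIPS}, 2020.

\bibitem{dw} M.~Derezi\'nski, M.\,K.~Warmuth:
Unbiased estimates for linear regression via volume sampling. \emph{Proc.\ NIPS}, 2017.

\bibitem{drvw} A.~Deshpande, L.~Rademacher, S.~Vempala, G.~Wang:
Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.

\bibitem{dc} M.~Dolbeault, A.~Cohen:
Optimal pointwise sampling for $L^2$ approximation. \emph{J.~Complexity} 68, 2022.

\bibitem{ez} S.\,M.~Ermakov, V.\,G.~Zolotukhin:
Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab.\ Appl.} 5, 1960.

\bibitem{gm} M.~Gromov, V.\,D.~Milman:
A topological application of the isoperimetric inequality. \emph{Amer.\ J.\ Math.} 105, 1983.

\bibitem{gs} V.~Guruswami, A.\,K.~Sinop:
Optimal column-based low-rank matrix reconstruction. \emph{Proc.\ SODA}, 2012.

\bibitem{k} D.~Krieg:
Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr.\ Approx.} 49, 2019.

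\bibitem{k2} D.~Krieg:
Tensor power sequences and the approximation of tensor product operators. \emph{J.~Complexity} 44, 2018.

\bibitem{ku} D.~Krieg, M.~Ullrich:
Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

\bibitem{ksu} T.~K\"uhn, W.~Sickel, T.~Ullrich:
Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics, and $d$-dependence.
\emph{Constr.\ Approx.} 42, 2015.

\bibitem{n} E.~Novak:
Optimal linear randomized methods for linear operators in Hilbert spaces. \emph{J.~Complexity} 8, 1992.

\bibitem{track1} E.~Novak, H.~Wo\'zniakowski:
\emph{Tractability of Multivariate Problems. Volume I: Linear Information}. EMS, 2008.

\bibitem{o} A.\,M.~Olevskii:
\emph{Fourier Series with Respect to General Orthogonal Systems}. Springer, 1975.

\bibitem{p} M.\,S.~Pinsker:
Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl.\ Inf.\ Transm.} 16, 1980.

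\bibitem{tww} J.\,F.~Traub, G.\,W.~Wasilkowski, H.~Wo\'zniakowski:
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{ww} G.\,W.~Wasilkowski, H.~Wo\'zniakowski:
The power of standard information for multivariate approximation in the randomized setting.
\emph{Math.\ Comp.} 76, 2007.

\bibitem{yu} Y.~Yu:
On the inclusion probabilities in some unequal probability sampling plans without replacement.
\emph{Bernoulli} 18, 2012.

\end{thebibliography}

\end{document}
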